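\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\abs}[1]{\left\lvert{#1}\right\rvert}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Sd}{\mathcal{S}_{\delta}}
\DeclareMathOperator{\diag}{diag}

\title[A commutator condition for dwell time stability]{An asymptotically optimal commutator condition for stability of switched linear systems under minimum dwell time switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study discrete-time switched linear systems with $N\geq 2$ subsystems and a given minimum dwell time $\delta$. Suppose that, for some $\lambda\in(0,1)$ and all $p,q\geq\delta$, the subsystem matrices satisfy $\norm{A_i^p}\leq G\lambda^{p-\delta}$ and $\lVert[A_i^p,A_j^q]\rVert\leq\varepsilon\lambda^{p+q-2\delta}$. We prove uniform exponential stability whenever $\lambda^\delta+K_N(G)\varepsilon<1$, where $K_N$ is an explicit monic polynomial of degree $N-2$. For two subsystems the condition is $\lambda^\delta+\varepsilon<1$. It involves neither $G$ nor the dimension, and examples in dimension $8$ show that the constant $1$ cannot be increased. For every $N$, the tolerated $\varepsilon$ is asymptotically optimal among dimension-free bounds as $G\to\infty$, including the leading constant. We also show that an earlier condition, based on the exponents $p,q\in\{1,\delta\}$, fails as stated for every $\delta\geq2$, and we prove a replacement based on the exponents $p,q\in\{\delta,\delta+1\}$.
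\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

In a \emph{switched system}, a \emph{switching signal} picks the law of motion at each instant from a fixed family of \emph{subsystems} \cite{Liberzon}. Switching among stable subsystems can produce unbounded solutions. Two classical assumptions rule this out: that the switching is slow enough \cite{Morse}, or that the subsystems commute \cite{NB}. This paper is about the trade-off between the two.

Let $\P=\{1,\ldots,N\}$ with $N\geq2$, and let $A_i\in\R^{d\times d}$, $i\in\P$. A switching signal $\sigma:\N_0\to\P$ determines the system
\begin{equation}\label{e:swsys}
x(t+1)=A_{\sigma(t)}x(t),\qquad x(0)=x_0,\qquad t\in\N_0 .
\end{equation}
We say that $\sigma$ has \emph{minimum dwell time} $\delta\in\N$ if every maximal interval on which it is constant contains at least $\delta$ instants, and we write $\Sd$ for the set of these signals. The case $\delta=1$ is arbitrary switching. Throughout, $\norm{\cdot}$ is the Euclidean norm or the matrix norm that it induces, and $[A,B]=AB-BA$.

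\begin{defn}\label{d:gues}
The \emph{growth rate} of \eqref{e:swsys} over $\Sd$ is the infimum of the numbers $\mu>0$ for which there is a $c>0$ such that
\begin{equation}\label{e:gues}
\norm{x(t)}\leq c\mu^t\norm{x_0}\quad\text{for all }x_0\in\R^d,\ \sigma\in\Sd,\ t\in\N_0 .
\end{equation}
The system is \emph{globally uniformly exponentially stable (GUES) over $\Sd$} if its growth rate is less than $1$.
\end{defn}

\begin{prob}\label{prob:main}
Given $\delta$ and bounds on the decay of the individual subsystems, how large may the commutators of powers of the subsystem matrices be if \eqref{e:swsys} is to be guaranteed GUES over $\Sd$?
\end{prob}

Stability criteria based on exact commutation relations go back to \cite{NB,Gurvits,LHM}; see \cite{History} for a survey. A robust criterion for $\delta=1$ is due to Agrachev, Baryshnikov and Liberzon \cite[Proposition 1]{ABL}. Suppose that $\norm{A_i^m}\leq\rho<1$ for all $i$, and let $M=\max_i\norm{A_i}$. In the form for $N$ subsystems derived in \cite{Kundu}, the criterion asks that
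\begin{equation}\label{e:ABL}
\rho+(N-1)m(m-1)M^{N(m-1)-1}\max_{i,j}\norm{[A_i,A_j]}<1 .
\end{equation}
Kundu \cite[Theorem 1]{Kundu} proposed an extension to all $\delta$ in terms of the commutators $[A_i^p,A_j^q]$ with $p,q\in\{1,\delta\}$. Both conditions contain powers of $M$ whose exponents grow linearly in $m$. Related work treats the persistence of quadratic Lyapunov functions under arbitrary switching \cite{BL}, special classes of stabilizing signals in the presence of unstable subsystems \cite{KC}, and periodic switching \cite{MC}. We know of no earlier answer to Problem \ref{prob:main} that has been shown to be optimal.

Our contributions are as follows.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item Under geometric bounds on all powers and commutators with exponents at least $\delta$, stated in \eqref{e:H1}--\eqref{e:H2} below, the inequality $\lambda^\delta+K_N(G)\varepsilon<1$ implies GUES (Theorem \ref{t:main}). For two subsystems the coefficient of $\varepsilon$ is $1$, however large the matrices and their transients are.
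\item For each $N$, $\delta$ and $\lambda$, this tolerance for $\varepsilon$ is optimal among dimension-free bounds up to a factor that tends to $1$ as $G\to\infty$. For two subsystems with unrestricted $G$ and dimension, we find the worst-case growth rate exactly (Theorem \ref{t:sharp} and Corollary \ref{c:exact}).
\item Theorem 1 of \cite{Kundu} is false as stated for every $\delta\geq2$ (Example \ref{ex:counter}). Four commutators for each pair of subsystems do suffice if the exponents are taken from $\{\delta,\delta+1\}$. In the resulting condition, the powers of $M$ are replaced by a power of the actual overshoot of the subsystems, with an exponent independent of $m$ (Theorem \ref{t:four}). We do not claim that this last condition is optimal.
\end{itemize}

We build on two earlier ideas. Writing a product as a rearranged product plus commutator terms, and estimating these by shorter products, is the method of \cite{ABL}. The use of commutators of powers to exploit a dwell time comes from \cite{Kundu}. What is new is the choice of rearrangement, the count that goes with it, and the matching examples.

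Notation and hypotheses are collected in \S\ref{s:prelims}. The theorems, their proofs and two examples occupy \S\ref{s:results}, and \S\ref{s:concln} lists what remains open.

\section{Preliminaries}\label{s:prelims}

For $i,j\in\P$ and $p,q\in\N_0$, let
\[
E_{ij}^{p,q}=[A_i^p,A_j^q].
\]
A \emph{block} is a power $A_i^p$ with $p\geq\delta$. A \emph{block product} $W$ is a product of finitely many blocks, the empty product being $I$. Its \emph{length} $\abs{W}$ is the sum of the exponents. For $\sigma\in\Sd$, the matrix $A_{\sigma(t-1)}\cdots A_{\sigma(0)}$ has the form $A_i^kW$, where $0\leq k<\delta$ and $W$ is a block product of length $t-k$. Hence \eqref{e:gues} holds for some $c$ as soon as
\begin{equation}\label{e:blocks}
\sup\bigl\{\mu^{-\abs{W}}\norm{W}:W\text{ is a block product}\bigr\}<\infty .
\end{equation}
Block products remain block products when blocks are permuted, merged or deleted.

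Our main hypotheses involve numbers $\lambda\in(0,1)$, $G>0$ and $\varepsilon\geq0$:
\begin{align}
\norm{A_i^p}&\leq G\lambda^{p-\delta}&&\text{for all }i\in\P,\ p\geq\delta,\label{e:H1}\\
\lVert E_{ij}^{p,q}\rVert&\leq\varepsilon\lambda^{p+q-2\delta}&&\text{for all }i,j\in\P,\ p,q\geq\delta.\label{e:H2}
\end{align}
Schur stability of every $A_i$ is necessary for GUES. When it holds, finite $G$ and $\varepsilon$ exist for each $\lambda<1$ that exceeds all the spectral radii. We put
\begin{equation}\label{e:K}
K_N(G)=\sum_{s=0}^{N-2}(N-1-s)G^s ,
\end{equation}
so that $K_2(G)=1$, $K_3(G)=G+2$ and $K_4(G)=G^2+2G+3$.

\section{Results}\label{s:results}

We begin with the stability condition.

\begin{theorem}\label{t:main}
Let $\delta\in\N$, and let the matrices $A_i$, $i\in\P$, satisfy \eqref{e:H1}--\eqref{e:H2}. If
\begin{equation}\label{e:main}
\lambda^\delta+K_N(G)\,\varepsilon<1,
\end{equation}
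then \eqref{e:swsys} is GUES over $\Sd$. More generally, whether or not \eqref{e:main} holds, every $\mu>\lambda$ with
\begin{equation}\label{e:rate}
(\lambda/\mu)^\delta+K_N(G\mu^{-\delta})\,\varepsilon\mu^{-2\delta}<1
\end{equation}
satisfies \eqref{e:gues} for some $c$.
\end{theorem}

\begin{proof}
By continuity, \eqref{e:main} implies \eqref{e:rate} for some $\mu\in(\lambda,1)$, so it is enough to prove the second assertion. Put
\[
\xi=(\lambda/\mu)^\delta<1,\qquad \theta=\frac{K_N(G\mu^{-\delta})\,\varepsilon\mu^{-2\delta}}{1-\xi}<1 .
\]
Fix $\ell\in\N$, and let $a$ be the maximum of $\mu^{-\abs{W}}\norm{W}$ over the finitely many block products with $\abs{W}\leq\ell$. We shall bound $a$ independently of $\ell$. Let $W=B_1B_2\cdots B_n$ be such a product, with blocks $B_1,\ldots,B_n$.

\emph{A. Collecting the blocks.}
Set $R_j=B_{j+1}\cdots B_n$ and $S_0=I$. We construct block products $S_1,\ldots,S_n$ in each of which an index occurs in at most one block. At \emph{step} $j\in\{0,\ldots,n-1\}$, write $S_j=F_1\cdots F_h$ as a product of blocks with distinct indices, and let $B_{j+1}=A_i^p$.

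If $i$ does not occur in $S_j$, put $S_{j+1}=S_jB_{j+1}$. Then $S_jR_j=S_{j+1}R_{j+1}$.

Otherwise $F_u$ is a power of $A_i$ for exactly one $u$, and we call step $j$ a \emph{return} of $i$. In this case put
\[
S_{j+1}=F_1\cdots F_{u-1}F_{u+1}\cdots F_h\,(F_uB_{j+1}),
\]
where $F_uB_{j+1}$ is regarded as one block. Moving $F_u$ to the right one place at a time gives
\begin{multline}\label{e:tele}
S_jR_j-S_{j+1}R_{j+1}\\
=\sum_{v=u+1}^{h}\bigl(F_1\cdots F_{u-1}F_{u+1}\cdots F_{v-1}\bigr)\,[F_u,F_v]\,\bigl(F_{v+1}\cdots F_hR_j\bigr).
\end{multline}
The summand with index $v$ has $s=v-2$ blocks to the left of the commutator. We call $s\in\{0,\ldots,N-2\}$ its \emph{level}. Each step produces at most one summand of each level. Since $S_0R_0=W$ and $S_nR_n=S_n$, the difference $W-S_n$ is the sum of all the summands produced.

\emph{B. Counting the summands.}
Fix $s$, and let $J_s$ be the set of steps that produce a summand of level $s$. For $j\in J_s$, let $T_j$ be the set of indices of the first $s+2$ blocks of $S_j$. The index that returns at step $j$ belongs to $T_j$. Let $z_j$ be the total number of returns made by members of $T_j$ before step $j$. We claim that
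\begin{equation}\label{e:count}
\#\{j\in J_s:z_j\leq t\}\leq(N-1-s)(t+1)\quad\text{for all }t\in\N_0 .
\end{equation}

Suppose that the set on the left is nonempty, and let $j^*$ be its largest element. The members of $T_{j^*}$ make at most $t$ returns before step $j^*$. They therefore account for at most $t+1$ elements of the set. Now let $i$ be one of the $N-s-2$ indices outside $T_{j^*}$. If a step $j$ of the set is a return of $i$, then $i\in T_j$, so $i$ has returned at most $z_j\leq t$ times before. Thus $i$ also accounts for at most $t+1$ elements. This proves \eqref{e:count}.

Since $\xi^z=(1-\xi)\sum_{t\geq z}\xi^t$, it follows that
\begin{equation}\label{e:sum}
\sum_{j\in J_s}\xi^{z_j}\leq(1-\xi)(N-1-s)\sum_{t\geq0}(t+1)\xi^t=\frac{N-1-s}{1-\xi}.
\end{equation}

\emph{C. Closing the estimate.}
Consider the summand of level $s$ produced at step $j\in J_s$. Each return of an index raises its exponent by at least $\delta$. The exponents of $F_1,\ldots,F_{s+2}$ therefore add up to $(s+2)\delta+k$ for some $k\geq z_j\delta$. By \eqref{e:H1}--\eqref{e:H2}, the product of the $s$ blocks on the left and the commutator has norm at most $G^s\varepsilon\lambda^k$. The factor on the right is a block product of length $\abs{W}-(s+2)\delta-k$. So the norm of the summand is at most
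\[
G^s\varepsilon\lambda^k\cdot a\mu^{\abs{W}-(s+2)\delta-k}\leq a\mu^{\abs{W}}\,\varepsilon\mu^{-2\delta}(G\mu^{-\delta})^s\,\xi^{z_j}.
\]
Summing over $j$ by \eqref{e:sum}, and then over $s$, we obtain $\norm{W-S_n}\leq\theta a\mu^{\abs{W}}$.

The product $S_n$ has length $\abs{W}$ and at most $N$ blocks. Hence $\norm{S_n}\leq c_1\mu^{\abs{W}}$ with $c_1=\max\{1,G\mu^{-\delta}\}^N$. Taking the maximum over $W$ gives $a\leq c_1+\theta a$, that is, $a\leq c_1/(1-\theta)$. As $\ell$ was arbitrary, \eqref{e:blocks} holds.
\end{proof}

Although \eqref{e:H1}--\eqref{e:H2} involve infinitely many exponents, only finitely many need checking when $\varepsilon>0$ and $\lambda$ exceeds all the spectral radii. Indeed, we then have $\lVert A_i^k\rVert\leq c_0r^k$ for some $c_0$ and some $r<\lambda$, and hence $\lVert E_{ij}^{p,q}\rVert\leq2c_0^2r^{p+q}$. The numbers $c_0$ and $r$ can be chosen to serve for all nearby families. The smallest admissible $G$ and $\varepsilon$ therefore depend continuously on the matrices, and \eqref{e:main} survives small perturbations of their entries. The same bounds show that every Schur stable family satisfies \eqref{e:main} once $\delta$ is large.

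\begin{rem}\label{rem:technique}
In \cite{ABL,Kundu}, $m$ copies of one matrix are carried to the left end of a segment of length $N(m-1)+1$, and every other factor of the segment in a commutator term is estimated by $M$. In step A it is the accumulated power that moves, and it moves to the right, towards the next block of the same subsystem. (This is a mirror image of the move-to-front rule of list processing.) Everything to the right of a commutator is absorbed into $a$, and at most $N-2$ blocks remain on its left. For $N=2$ none remains, which is why $G$ disappears from \eqref{e:main}.
\end{rem}

\begin{rem}\label{rem:nonlinear}
The proof works in any norm on $\R^d$. It also covers the system $x(t+1)=f_{\sigma(t)}(x(t))$ with globally Lipschitz maps $f_i$ that fix the origin. In that case, read \eqref{e:H1} as a bound on the Lipschitz constant of the iterate $f_i^p$, and read \eqref{e:H2} as
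\[
\lVert f_i^p(f_j^q(x))-f_j^q(f_i^p(x))\rVert\leq\varepsilon\lambda^{p+q-2\delta}\norm{x}\quad\text{for all }x .
\]
Each summand in \eqref{e:tele} becomes the difference of two compositions that differ by one exchange of adjacent blocks. Step C then applies unchanged, with $\norm{W}=\sup_{x\neq0}\norm{W(x)}/\norm{x}$.
\end{rem}

Our next theorem shows that neither the degree nor the leading coefficient of $K_N$ can be lowered. By the \emph{cyclic signal} we mean the element of $\Sd$ that activates the subsystems $1,2,\ldots,N,1,2,\ldots$ in turn, each for exactly $\delta$ instants.

\begin{theorem}\label{t:sharp}
Let $N\geq2$, $\delta\in\N$, $\lambda\in(0,1)$ and $\kappa>0$. Let $\beta$ be the positive root of
\begin{equation}\label{e:beta}
\beta^{N-1}(\beta-\lambda^\delta)=\kappa,
\end{equation}
and let $0<\mu<\beta^{1/\delta}$. For every sufficiently large $G$ there are real matrices $A_1,\ldots,A_N$ of size $d=N2^N$ such that
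\begin{enumerate}[label=\textup{(\alph*)}]
\item \eqref{e:H1}--\eqref{e:H2} hold with $\varepsilon=\kappa G^{2-N}$;
\item under the cyclic signal, \eqref{e:swsys} has a solution with $\sup_t\mu^{-t}\norm{x(t)}=\infty$.
\end{enumerate}
In particular, if $\lambda^\delta+\kappa>1$, then $\mu=1$ is allowed and the solution is unbounded.
\end{theorem}

\begin{proof}
The root $\beta$ exceeds $\lambda^\delta$ and increases continuously with $\kappa$. It exceeds $1$ exactly when $\kappa>1-\lambda^\delta$, which gives the last sentence. Choose $\kappa'\in(0,\kappa)$ whose root $\beta'$ still exceeds $\mu^\delta$, and put $b=\kappa'\lambda^{-N\delta}$ and $\gamma=\beta'\lambda^{-\delta}$. Then
\begin{equation}\label{e:gamma}
\gamma>1,\qquad\gamma^N=\gamma^{N-1}+b .
\end{equation}

\emph{A. The matrices.}
Let $h_1,\ldots,h_N$ be the standard basis of $\R^N$, and let $H_i=h_ih_i^\top$. Choose $\Pi\in SO(N)$ with $\Pi h_i=\pm h_{i+1}$, indices being taken modulo $N$. In a suitable orthonormal basis $\Pi$ is a direct sum of planar rotations and an identity, so $\Pi=U^\delta$ for some $U\in SO(N)$.

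For a parameter $g\geq1$, let
\[
X=\pmat{0&g\\0&1},\qquad Y=\pmat{0&0\\1/g&0}.
\]
These matrices satisfy
\[
X^2=X,\qquad Y^2=0,\qquad XY=\pmat{1&0\\1/g&0},\qquad YX=\pmat{0&0\\0&1}.
\]
Let $X_i$ act on $(\R^2)^{\otimes N}$ as $X$ in the $i$th factor and as the identity in the others. On $(\R^2)^{\otimes N}\otimes\R^N$, define
\[
V_i=X_i\otimes U,\qquad Z_i=b\,Y^{\otimes N}\otimes H_i,\qquad Q_i=I+Z_i .
\]
The $V_i$ commute with each other, and $V_i^p=X_i\otimes U^p$ for $p\geq1$. Since $Z_iZ_j=0$ for all $i,j$, we have $Q_i^{-1}=I-Z_i$ and $Q_iQ_j^{-1}=I+Z_i-Z_j$. The subsystem matrices are
\[
A_i=\lambda\,Q_i^{-1}V_iQ_i,\qquad i\in\P .
\]

\emph{B. Powers and commutators.}
Put $\omega=1+bg^{-N}$. Then $\lVert Q_i^{\pm1}\rVert\leq\omega$ and $\norm{V_i^p}=\sqrt{1+g^2}$ for $p\geq1$. Thus \eqref{e:H1} holds with
\[
G(g)=\lambda^\delta\omega^2\sqrt{1+g^2}.
\]

Fix $i\neq j$ and $p,q\geq1$. Write $V=V_i^p$, $V'=V_j^q$, $D=Z_i-Z_j$ and $H=H_i-H_j$, so that $\norm{H}=1$. We have $DVD=0$, because its $j$th tensor factor is $Y^2$. Hence
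\[
Q_jA_i^pQ_j^{-1}=\lambda^p(I-D)V(I+D)=\lambda^p(V+VD-DV),
\]
while $Q_jA_j^qQ_j^{-1}=\lambda^qV'$. Therefore
\[
\lambda^{-p-q}Q_jE_{ij}^{p,q}Q_j^{-1}=VDV'+V'DV-DVV'-V'VD .
\]
After a permutation of the tensor factors, the right-hand side is $b\,Y^{\otimes(N-2)}\otimes\Phi$, where
\begin{align*}
\Phi={}&XY\otimes YX\otimes U^pHU^q+YX\otimes XY\otimes U^qHU^p\\
&-YX\otimes YX\otimes HU^{p+q}-XY\otimes XY\otimes U^{p+q}H .
\end{align*}
Replacing every $XY$ by $\diag(1,0)$ changes $\Phi$ by at most $4/g+1/g^2\leq5/g$ in norm. The result is block diagonal, with four blocks of norm $1$. Thus $\norm{\Phi}\leq1+5/g$, and \eqref{e:H2} holds with
\[
\varepsilon(g)=\lambda^{2\delta}\omega^2\,b\,g^{2-N}(1+5/g).
\]

As $g\to\infty$, the continuous function $G(g)$ tends to infinity and
\[
G(g)^{N-2}\varepsilon(g)\to\lambda^{N\delta}b=\kappa'<\kappa .
\]
Every sufficiently large $G$ is therefore of the form $G(g)$ with $\varepsilon(g)\leq\kappa G^{2-N}$. This proves (a).

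\emph{C. A growing solution.}
Conjugation by $\diag(g,1)^{\otimes N}\otimes I$ turns the family with parameter $g$ into the family with parameter $1$. To prove (b) we may therefore take $g=1$.

Label the coordinates of $y\in(\R^2)^{\otimes N}$ by the subsets $T\subseteq\P$, with $i\in T$ meaning that the second coordinate is taken in the $i$th factor. Then $(X_iy)_T=y_{T\cup\{i\}}$. The vector $Y^{\otimes N}y$ has the entry $y_\varnothing$ in position $\P$ and zeros elsewhere.

For $n\in\N_0$, let $i_n\in\P$ be congruent to $n$ modulo $N$, and put $w_n=\Pi^nh_1=\pm h_{i_{n+1}}$. Let $y^0$ be the vector of ones, and take $x_0=Q_{i_0}^{-1}(y^0\otimes w_0)$. Under the cyclic signal, for $n\geq1$,
\[
Q_{i_n}x(n\delta)=\lambda^\delta(X_{i_n}\otimes\Pi)(I+Z_{i_n}-Z_{i_{n-1}})\,Q_{i_{n-1}}x((n-1)\delta).
\]
Since $(H_{i_n}-H_{i_{n-1}})w_{n-1}=w_{n-1}$, induction gives
\[
Q_{i_n}x(n\delta)=\lambda^{n\delta}\,y^n\otimes w_n,\qquad y^n=X_{i_n}(I+bY^{\otimes N})y^{n-1}.
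\]
In coordinates,
\begin{equation}\label{e:coords}
y^n_T=\begin{cases}y^{n-1}_{T\cup\{i_n\}}&\text{if }T\cup\{i_n\}\neq\P,\\[2pt] y^{n-1}_{\P}+b\,y^{n-1}_\varnothing&\text{if }T\cup\{i_n\}=\P.\end{cases}
\end{equation}

Let $u_n=y^n_\P$. Then $u_n\geq1$, and $y^n_{\P\setminus\{i_n\}}=u_n$ for $n\geq1$. For $n>N$, applying the first case of \eqref{e:coords} $N-1$ times gives
\[
y^{n-1}_\varnothing=y^{n-N}_{\{i_{n-1},\ldots,i_{n-N+1}\}}=y^{n-N}_{\P\setminus\{i_{n-N}\}}=u_{n-N}.
\]
Consequently $u_n=u_{n-1}+bu_{n-N}$ for $n>N$. By \eqref{e:gamma} and induction, $u_n\geq\gamma^{n-N}$ for all $n\geq1$. Hence $\norm{x(n\delta)}$ is at least a positive constant times $(\lambda^\delta\gamma)^n=(\beta')^n$. Since $\beta'>\mu^\delta$, this proves (b).
\end{proof}

Together, the two theorems give the following answer to Problem \ref{prob:main}.

\begin{corollary}\label{c:exact}
Fix $\delta\in\N$ and $\lambda\in(0,1)$.
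\begin{enumerate}[label=\textup{(\roman*)}]
\item Fix $N\geq2$. Let $\varepsilon^*(G)$ be the supremum of the numbers $\varepsilon$ such that every family satisfying \eqref{e:H1}--\eqref{e:H2}, in every dimension, is GUES over $\Sd$. Then
\[
\lim_{G\to\infty}G^{N-2}\varepsilon^*(G)=1-\lambda^\delta .
\]
\item Let $N=2$ and $\varepsilon>0$. Among all pairs that satisfy \eqref{e:H2}, and \eqref{e:H1} for some $G$, the supremum of the growth rates over $\Sd$ is
\[
\Biggl(\frac{\lambda^\delta+\sqrt{\lambda^{2\delta}+4\varepsilon}}{2}\Biggr)^{1/\delta}.
\]
The supremum is the same if only $8\times8$ matrices are allowed.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{t:main} gives $\varepsilon^*(G)\geq(1-\lambda^\delta)/K_N(G)$, and $K_N(G)/G^{N-2}\to1$. For each $\kappa>1-\lambda^\delta$, Theorem \ref{t:sharp} gives $\varepsilon^*(G)\leq\kappa G^{2-N}$ for all large $G$. This proves (i).

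The number displayed in (ii) is $\beta^{1/\delta}$, where $\beta$ solves \eqref{e:beta} with $N=2$ and $\kappa=\varepsilon$. Every larger $\mu$ satisfies \eqref{e:rate}, and Theorem \ref{t:sharp} applies to every smaller $\mu>0$.
\end{proof}

We now turn to conditions that use only four commutators for each pair of subsystems. The choice of exponents requires care.

\begin{example}\label{ex:counter}
Suppose that $\norm{A_i^m}\leq\rho<1$ with $m\geq\delta$. Theorem 1 of \cite{Kundu} asserts GUES over $\Sd$ when $\rho$, plus a certain linear combination of bounds on $\lVert E_{ij}^{p,q}\rVert$ with $p,q\in\{1,\delta\}$, is less than $1$. For $m=\delta\geq2$, the coefficient of the bound on $\lVert E_{ij}^{1,1}\rVert$ is zero. (In the notation of that paper, $K_1=1$ and $m-K_1\delta=0$.)

Let $\delta\geq2$, let $O$ be the planar rotation through $\pi/\delta$, and for $\alpha>0$ put
\[
A_1=\tfrac12O,\qquad A_2=\diag(\alpha,1)\,A_1\,\diag(\alpha,1)^{-1}.
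\]
Then $A_1^\delta=A_2^\delta=-2^{-\delta}I$. So $m=\delta$ and $\rho=2^{-\delta}$, and the commutators $E_{ij}^{\delta,\delta}$, $E_{ij}^{\delta,1}$ and $E_{ij}^{1,\delta}$ all vanish. The hypothesis of \cite[Theorem 1]{Kundu} thus holds for every $\alpha$. However,
\[
\operatorname{tr}\bigl(A_1^{\delta+1}A_2^{\delta+1}\bigr)=4^{-\delta-1}\Bigl(2\cos^2\frac\pi\delta-\Bigl(\alpha+\frac1\alpha\Bigr)\sin^2\frac\pi\delta\Bigr),
\]
which is less than $-2$ for large $\alpha$. The product then has an eigenvalue outside the closed unit disc. The signal that alternates between the two subsystems every $\delta+1$ instants belongs to $\Sd$ and has an unbounded solution.

The count in the proof in \cite{Kundu} reduces the total exponents modulo $\delta$, whereas each separate activation can leave a remainder. The case $\delta=1$, and with it \cite{ABL}, is unaffected.
\end{example}

\begin{theorem}\label{t:four}
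Let $\delta\in\N$, and suppose that $\norm{A_i^m}\leq\rho<1$ for some $m\geq\delta$ and all $i\in\P$. Let $M=\max_i\norm{A_i}$, and define the overshoot
\[
C=\max\bigl\{\lVert A_i^k\rVert:i\in\P,\ 0\leq k<m\bigr\}.
\]
Each of the following conditions implies that \eqref{e:swsys} is GUES over $\Sd$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\lVert E_{ij}^{p,q}\rVert\leq\varepsilon_0$ for all $i,j\in\P$ and $p,q\in\{\delta,\delta+1\}$, and
\begin{equation}\label{e:four}
\rho+9N^2m^2C^{N+3}\varepsilon_0<1 .
\end{equation}
\item $\delta=1$, $\lVert E_{ij}^{1,1}\rVert\leq\varepsilon_0$ for all $i,j\in\P$, and
\begin{equation}\label{e:one}
\rho+\tbinom N2m(m-1)\min\bigl\{C^N,M^{N(m-1)-1}\bigr\}\varepsilon_0<1 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $M\geq1$, since otherwise GUES is immediate. Every power of every $A_i$ has norm at most $C$. We first treat (i).

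\emph{A. From four commutators to all.}
For square matrices $A,B$ and $n\geq1$,
\[
[A^{\delta+n},B]=\sum_{k=0}^{n-1}A^k[A^{\delta+1},B]A^{n-1-k}-\sum_{k=1}^{n-1}A^k[A^\delta,B]A^{n-k}.
\]
Indeed, on expanding the commutators, all terms cancel except $A^{\delta+n}B$ and $-BA^{\delta+n}$. Hence, for $p\geq\delta$,
\[
\norm{[A_i^p,B]}\leq2pC^2\max\bigl\{\lVert[A_i^\delta,B]\rVert,\lVert[A_i^{\delta+1},B]\rVert\bigr\}.
\]
Using this in each argument of the commutator, we obtain
\begin{equation}\label{e:allcomm}
\lVert E_{ij}^{p,q}\rVert\leq4pqC^4\varepsilon_0\quad\text{for all }p,q\geq\delta .
\end{equation}

\emph{B. Sorting a segment.}
Let $\ell=2(N+1)m$, and let $W$ be a block product with $\abs{W}\geq\ell$. Split its blocks so that all exponents lie between $\delta$ and $2\delta-1$. Write $W=LR$, where $L$ is the shortest left segment of whole blocks in which some index has total exponent at least $m+\delta$. Relabel the subsystems so that this index is $1$. The total exponents $n_1,\ldots,n_N$ in $L$ satisfy $m+\delta\leq n_1<4m$ and $n_j<2m$ for $j>1$. In particular $\abs{L}<\ell$.

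For $k\in\N_0^N$, write $S(k)=A_1^{k_1}\cdots A_N^{k_N}$. If $k'$ is obtained from $k$ by adding $p$ to $k_i$, then
\begin{equation}\label{e:insert}
S(k)A_i^p=S(k')+\sum_{j>i}A_1^{k_1}\cdots A_{j-1}^{k_{j-1}}\,E_{ji}^{k_j,p}\,A_{j+1}^{k_{j+1}}\cdots A_N^{k_N}.
\end{equation}
Apply \eqref{e:insert} to the blocks of $L$ from left to right, starting with $k=0$. At every stage each $k_j$ is either $0$ or at least $\delta$, and the terms with $k_j=0$ vanish. This expresses $W$ as $S(n_1,\ldots,n_N)R$ plus remainder terms.

Since $n_1-m\geq\delta$, the main term is $A_1^m$ times a block product. Each remainder term consists of at most $N-1$ powers, followed by one commutator $E_{ji}^{k_j,p}$ and then a block product. All these block products have lengths between $\abs{W}-\ell$ and $\abs{W}-1$. The sum of $k_jp$ over the remainder terms is at most
\[
\sum_{i<j}n_in_j\leq8(N-1)m^2+2(N-1)(N-2)m^2\leq\tfrac94N^2m^2 .
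\]

\emph{C. Induction on the length.}
Choose $\theta\in(0,1)$ not less than the left-hand side of \eqref{e:four}. By \eqref{e:allcomm} and step B,
\begin{equation}\label{e:ind}
\norm{W}\leq\theta\max\bigl\{\norm{W'}:\abs{W}-\ell\leq\abs{W'}<\abs{W}\bigr\},
\end{equation}
where $W'$ ranges over block products. Choose $c$ so that $\norm{W}\leq c\,\theta^{\abs{W}/\ell}$ whenever $\abs{W}<\ell$. By \eqref{e:ind} and induction, this bound holds for all block products. Thus \eqref{e:blocks} holds with $\mu=\theta^{1/\ell}<1$, which proves (i).

\emph{D. The case $\delta=1$.}
For (ii), all blocks in step B have exponent $1$. We end $L$ as soon as $n_1=m$, so that $n_j\leq m-1$ for $j>1$. In \eqref{e:insert}, substitute
\[
E_{ji}^{k_j,1}=\sum_{t=0}^{k_j-1}A_j^tE_{ji}^{1,1}A_j^{k_j-1-t},
\]
and include the last power in the block product on the right. There are now at most $\sum_{i<j}n_in_j\leq\binom N2m(m-1)$ remainder terms. In each, the factor to the left of $E_{ji}^{1,1}$ is a product of at most $N$ powers, with total exponent at most $(N-1)(m-1)+m-2=N(m-1)-1$. So \eqref{e:ind} holds for any $\theta\in(0,1)$ not less than the left-hand side of \eqref{e:one}, and we conclude as in step C.
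\end{proof}

\begin{rem}\label{rem:compare}
For $N=2$, condition \eqref{e:ABL} implies \eqref{e:one}. For general $N$, the coefficient of the commutator bound in \eqref{e:one} is at most $N/2$ times the one in \eqref{e:ABL}, and it can be exponentially smaller.

To see this, fix $N$, $d$ and an upper bound on $M$, and let all spectral radii be at most $1-\eta$, where $0<\eta\leq1/2$. The Schur form gives
\[
\lVert A_i^k\rVert\leq\sum_{j<d}\tbinom kj(1-\eta)^{k-j}(2M)^j .
\]
Hence $C=O(\eta^{1-d})$, and $\rho=1/2$ is reached with $m=O(\eta^{-1}\log(1/\eta))$. For fixed $\delta$, Theorem \ref{t:four} therefore tolerates commutators of size polynomial in $\eta$.

On the other hand, suppose that one subsystem is the $2\times2$ Jordan block with eigenvalue $1-\eta$. Then $M\geq\sqrt5/2$, and $\rho<1$ requires $m(1-\eta)^{m-1}<1$, which forces $m>1/\eta$. The tolerance in \eqref{e:ABL} is then exponentially small in $1/\eta$.
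\end{rem}

\begin{example}\label{ex:num}
The pair
\[
A_1=\pmat{0.02&0.93\\-0.53&-0.92},\qquad A_2=\pmat{0.04&0.09\\0.08&-0.11}
\]
is used in \cite[Example 1]{Kundu} as a case where the criterion of \cite{ABL} is inconclusive, and a dwell time $\delta=2$ is imposed there. Theorem \ref{t:main} shows that no dwell time is needed.

By the Cayley--Hamilton theorem, $E_{12}^{p,q}=\varphi_p(A_1)\varphi_q(A_2)E_{12}^{1,1}$, where $\varphi_p(A)=(\zeta_1^p-\zeta_2^p)/(\zeta_1-\zeta_2)$ and $\zeta_1,\zeta_2$ are the eigenvalues of $A$. The eigenvalues of $A_1$ are $-0.45\pm\mathrm{i}\sqrt{0.272}$, and those of $A_2$ have modulus less than $0.15$. Hence
\[
\abs{\varphi_p(A_1)}\leq1.33\,(0.69)^{p-1},\qquad\abs{\varphi_q(A_2)}\leq q\,(0.15)^{q-1}\leq(0.69)^{q-1}.
\]
Moreover,
\[
E_{12}^{1,1}=\pmat{0.1221&-0.0549\\-0.1547&-0.1221},\qquad\lVert E_{12}^{1,1}\rVert<0.211 .
\]
So \eqref{e:H1}--\eqref{e:H2} hold with $\delta=1$, $\lambda=0.69$, $\varepsilon=0.29$ and some finite $G$. Since $\lambda+\varepsilon=0.98<1$, the system is GUES under arbitrary switching.
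\end{example}

\section{Conclusion}\label{s:concln}

Under the geometric bounds \eqref{e:H1}--\eqref{e:H2}, the threshold on $\varepsilon$ below which stability with minimum dwell time $\delta$ is guaranteed in all dimensions is asymptotic to $(1-\lambda^\delta)G^{2-N}$ as $G\to\infty$. For two subsystems with unrestricted $G$, the threshold is exactly $1-\lambda^\delta$, and the worst-case growth rate has a closed form. If only four commutators are known for each pair of subsystems, the exponents $\delta$ and $\delta+1$ give a valid condition.

We have not determined the threshold for a fixed finite $G$, nor decided the boundary case $\lambda^\delta+\varepsilon=1$ for two subsystems. The best constants in Theorem \ref{t:four}, and the smallest dimension in which the examples of Theorem \ref{t:sharp} exist, also remain open.

\end{document}
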